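# Phase Transitions in the Sample Correlation Spectrum of High-dimensional Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the fluctuations of the largest eigenvalue of the sample correlation matrix of $n$ independent Gaussian AR(1) series of length $T\asymp n$, for every bounded sequence of roots $\rho\ge0$. There are three phases: Tracy–Widom, Gaussian and $1/2$-stable. Neither transition occurs at the local-to-unity scale $1/T$. The first occurs at $1-\rho\asymp T^{-3/4}$, where the limit is the top of the spectrum of an infinite random matrix. The second occurs at $\rho-1=(\log n+\frac12\log\log n+O(1))/T$, where the limit is a Poisson functional. The main step is a Tracy–Widom theorem for correlation matrices of general Gaussian time series. It needs no regular spectral edge and no relation between $n$ and $T$.

## 1 Introduction

Persistent time series appear correlated even when they are independent, and in high dimensions this produces large sample eigenvalues. Zhang, Pan and Gao [1] proved a central limit theorem (CLT) for the leading sample covariance eigenvalues of random walks. They later allowed roots within $O(1/T)$ of one [2]. Onatski and Wang [3] described the resulting spurious factors.

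For the sample correlation matrix, Liu and Wang [4] found three kinds of behavior:

- At a unit root, the largest eigenvalue $\hat\lambda_1$ is of order $n$ and asymptotically normal.
- With stationary roots, $\hat\lambda_1/n\to0$.
- With an explosive root, the matrix has asymptotically finite rank.

Their sequel [5] treats general fixed roots on or outside the unit circle. These results give no fluctuation law in the stationary case, or for a single explosive root. They also leave open where one behavior turns into the next.

For white noise, $\hat\lambda_1$ has Tracy–Widom fluctuations [6, 7]. For sample covariance matrices the same is known for general populations with a regular spectral edge [8, 9]. Recent work allows nonlinearly dependent coordinates [10, 11], and a fixed stationary root may be within its reach. Regularity fails, however, as the root approaches one.

This article makes two contributions.

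1. We prove the Tracy–Widom law for the correlation matrix of independent Gaussian series with a general common temporal covariance (Theorem 2.1). It covers every AR($d$) process whose roots lie inside the unit circle at a distance much larger than $n^{1/4}/T$.
2. We obtain the complete phase diagram of $\hat\lambda_1$ for AR(1) series with a nonnegative root, including the laws in both critical windows (Theorem 3.1).

Throughout, the series are independent and Gaussian. The cross-sectional dependence allowed in [4, 5] is not treated here.

The first result faces three difficulties.

1. *An irregular edge.* The number of population eigenvalues that shape the edge may grow arbitrarily slowly. Estimates that lose a factor $n^{\varepsilon}$, or even $\log n$, cannot be used.
2. *Standardization.* The sample variances fluctuate on a larger relative scale than $\hat\lambda_1$. They cannot be removed by a norm bound.
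3. *No exact formula.* The matrices are real, so the determinantal analysis of [8] is unavailable.

Sections 2 and 3 state the results, and Section 4 applies them to a test of independence. All proofs are in the Supplementary Materials.

We use the following notation.

1. $\lambda_j(A)$ is the $j$-th largest eigenvalue of $A$. The spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$, and $|A|=(A^*A)^{1/2}$.
2. $\|\cdot\|_q$ is the $L^q$ norm, and $\Rightarrow$ denotes convergence in law.
3. A GOE matrix is real symmetric with independent centered Gaussian entries, of variance 1 off the diagonal and 2 on it.
4. $\mathfrak a_1>\mathfrak a_2>\cdots$ is the joint limit of $N^{1/6}(\lambda_j-2\sqrt N)$ for an $N\times N$ GOE matrix. Thus $\mathfrak a_1$ has the type-1 Tracy–Widom law.

## 2 Tracy–Widom law for the sample correlation matrix of high-dimensional Gaussian time series

Let $M=I_T-T^{-1}\mathbf 1\mathbf 1'$.

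**Assumption 2.1.** The rows of $X\in\mathbb R^{n\times T}$ are i.i.d. $\mathcal N(0,\Sigma)$ with $M\Sigma M\ne0$. Both $T$ and $\Sigma$ may depend on $n$.

The sample correlation matrix is $D^{-1/2}XMX'D^{-1/2}$, where $D=\operatorname{diag}(XMX')$. Its eigenvalues are $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$. They are unchanged if each series is given its own mean and scale.

Let $c_1\ge\dots\ge c_p>0$ be the nonzero eigenvalues of $M\Sigma M$, divided by their sum. After a rotation, the nonzero $\hat\lambda_j$ are the nonzero eigenvalues of
$$R=\sum_{i=1}^nu_iu_i',\qquad u_{ik}=\frac{\sqrt{c_k}\,z_{ik}}{(\sum_lc_lz_{il}^2)^{1/2}},\qquad z_{ik}\ \text{i.i.d. }\mathcal N(0,1).$$
Put $s_k=\mathbb Eu_{1k}^2$ and $S=\operatorname{diag}(s_k)=\mathbb Eu_1u_1'$. Let $b\in(0,1/s_1)$ be the unique number such that
$$\sum_kr_k^2=n,\qquad r_k:=\frac{bs_k}{1-bs_k}.$$
Define
$$\ell=\Big(n+\sum_kr_k^3\Big)^{1/3},\qquad E_n=\frac{n+\sum_kr_k}{b},\qquad \sigma_n=\frac{\ell}{b}.$$
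These are the constants of El Karoui [8], evaluated at $S$.

**Theorem 2.1.** *Under Assumption 2.1, suppose that $r_1/\ell\to0$. Then for every fixed $K$,*
$$\sigma_n^{-1}(\hat\lambda_1-E_n,\dots,\hat\lambda_K-E_n)\Rightarrow(\mathfrak a_1,\dots,\mathfrak a_K).\tag{2.1}$$
*The hypothesis $r_1/\ell\to0$ holds whenever $p\to\infty$ and*
$$\sqrt n\,(c_1/c_k-1)\to0\quad\text{for every fixed }k.\tag{2.2}$$

**Corollary 2.2.** *Fix $d$. Let the columns of $X$ satisfy $X_t+\sum_{l=1}^da_lX_{t-l}=\varepsilon_t$, with real coefficients depending on $n$, zero initial values and $\varepsilon_t$ i.i.d. $\mathcal N(0,I_n)$. Suppose that all roots of $z^d+\sum_la_lz^{d-l}$ have modulus at most $1-\kappa/T$, where $\kappa/n^{1/4}\to\infty$. Then (2.1) holds.*

**Remark 2.1.** The regularity condition in [8, 9] amounts to $r_1=O(1)$. Theorem 2.1 allows $r_1$ to be almost as large as its trivial bound $\sqrt n$.

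### Outline of the proof of Theorem 2.1

By Sylvester's law of inertia, it is enough to study $\sum_iy_iy_i'-\lambda S^{-1}$ near zero, where $y_i=S^{-1/2}u_i$. We add the series one at a time and follow the trace of the resolvent. Each $y_i$ is exactly isotropic, so standardization only perturbs the covariance of the increments.

The trace is nearly constant along certain straight lines, called characteristics. Comparing two characteristics controls the fourth power of the resolvent. This excludes outliers with no loss depending on $n$. The scaling limit is then identified by a theorem of Huang and Zhang [12].

Characteristics were used for Dyson Brownian motion in [13, 14]. Following a barrier through rank-one updates goes back to [15, 16].

## 3 Phase diagram for the sample correlation matrix of high-dimensional AR(1) processes

**Assumption 3.1.** $X_t=\rho X_{t-1}+\varepsilon_t$, with $X_0=0$ and $\varepsilon_t$ i.i.d. $\mathcal N(0,I_n)$. The sequence $\rho=\rho_n\ge0$ is bounded, and $n/T\to c_0\in(0,\infty)$.

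Set
$$\kappa=T(1-\rho),\qquad x_n=T(\rho-1)-\log n-\tfrac12\log\log n.$$
For $\rho>1$, also set $\vartheta_n=n\sqrt{T(\rho^2-1)}\,\rho^{-T-1}$.

We need two limit objects.

- Let $\omega_1<\omega_2<\cdots$ list the positive solutions of $\sin(\omega/2)=0$ or $\tan(\omega/2)=\omega/2$. Let $W$ be an infinite GOE matrix. For $a>0$, let $\mu_j(a)$ be the increasing limit, as $J\to\infty$, of the $j$-th largest eigenvalue of the $J\times J$ corner of
$$W-a\operatorname{diag}(\omega_k^2-\omega_1^2)_{k\ge1}.$$
We show below that this limit is almost surely finite.
- Let $\Pi_1<\Pi_2<\cdots$ be a Poisson process of rate $\sqrt{2/\pi}$ on $(0,\infty)$.

**Theorem 3.1.** *Under Assumption 3.1, the following hold for every fixed $K$.*

1. *If $\kappa/n^{1/4}\to\infty$, then (2.1) holds. If also $\rho\ge1/2$, then $\sigma_n\asymp n^{5/9}\kappa^{-11/9}$.*
2. *If $\kappa>0$ and $\sqrt n/\kappa^2\to a\in(0,\infty)$, then*
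$$\Big(\frac{\hat\lambda_j-ns_1}{\sqrt n\,s_1}\Big)_{j\le K}\Rightarrow(\mu_j(a))_{j\le K}.$$
3. *If $\limsup\kappa/n^{1/4}\le0$ and $x_n\to-\infty$, then*
$$\frac{\hat\lambda_1-ns_1}{\sqrt{n\operatorname{Var}(u_{11}^2)}}\Rightarrow\mathcal N(0,1).$$
4. *If $x_n\to x\in(-\infty,\infty]$, then $\vartheta_n\to\vartheta:=\sqrt2e^{-x}$ and*
$$\frac{(n-\hat\lambda_1,\hat\lambda_2,\dots,\hat\lambda_K)}{\vartheta_n^2}\Rightarrow\Big(\sum_{j\ge1}\frac1{\vartheta^2+\Pi_j^2},\ \frac1{\vartheta^2+\Pi_1^2},\dots,\frac1{\vartheta^2+\Pi_{K-1}^2}\Big).$$

**Remark 3.1.**

a. Every sequence allowed by Assumption 3.1 has a subsequence that falls under one of the four cases.

b. At $\rho=1$, part 3 is the CLT of [4] for $\hat\lambda_1$ with independent series. The normal law extends to distance $o(T^{-3/4})$ below one, but only to distance about $(\log T)/T$ above one.

c. The sum $\sum_j\Pi_j^{-2}$ has Laplace transform $e^{-\sqrt{2s}}$. Hence, for every fixed $\rho>1$,
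$$\frac{\rho^{2T+2}}{n^2T(\rho^2-1)}\,(n-\hat\lambda_1)\Rightarrow Z^{-2},\qquad Z\sim\mathcal N(0,1).$$

### Outline of the proof of Theorem 3.1

For $1\ll\kappa\ll T$, we show that $c_1/c_k-1\sim(\omega_k^2-\omega_1^2)/\kappa^2$. Sampling noise has relative size $n^{-1/2}$, so the two balance at $\kappa\asymp n^{1/4}$.

On the explosive side, almost every $u_i$ is close to one fixed axis. The exceptions are the series whose explosive component happens to be nearly zero. Their expected number is of order $\vartheta_n$, which gives the second transition.

## 4 Applications

Following the idea of Onatski [17], one can test for cross-sectional independence with the gap ratio
$$\widehat G=\frac{\hat\lambda_1-\hat\lambda_2}{\hat\lambda_2-\hat\lambda_3}.$$
It requires no estimate of the dynamics. The next result shows how much persistence its Tracy–Widom calibration tolerates.

**Corollary 4.1.** *Under the hypotheses of Theorem 2.1 or Corollary 2.2,*
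$$\widehat G\Rightarrow\frac{\mathfrak a_1-\mathfrak a_2}{\mathfrak a_2-\mathfrak a_3}.$$
*Under Assumption 3.1 with $\kappa\to\infty$ and $\kappa=o(n^{1/4})$, we have instead*
$$\widehat G\overset{\mathbb P}{\longrightarrow}\frac{\omega_2^2-\omega_1^2}{\omega_3^2-\omega_2^2}\approx0.535.$$

---

# Supplementary Materials

## A Basic settings

Write $z=z_1$, $y=S^{-1/2}u_1$ and $\epsilon=(\sum_kc_k^2)^{1/2}$. Then $\mathbb Eyy'=I$.

**Lemma A.1.**

*(a) The $s_k$ are nonincreasing. Moreover $s_k\ge c_k/3$, $s_1/s_k\le c_1/c_k$ and $s_1-s_2\ge(c_1-c_2)/C$ for an absolute constant $C$.*

*(b) Suppose that $\epsilon\to0$. Then, uniformly in $k$,*
$$s_k=c_k(1+O(\epsilon)),\qquad s_1/s_k-1=(c_1/c_k-1)(1+O(\epsilon)).$$
*For fixed $q$, large $n$ and every complex symmetric matrix $A$,*
$$\|y'Ay-z'Az\|_q\le C_q\epsilon(\|A\|_F+|\operatorname{Tr}A|),\qquad \|y'Ay-\operatorname{Tr}A\|_q\le C_q(\|A\|_F+\epsilon|\operatorname{Tr}A|).\tag{A.1}$$

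*Proof.* Let $Q=\sum_kc_kz_k^2$ and $\psi(t)=\mathbb Ee^{-tQ}=\prod_k(1+2tc_k)^{-1/2}$. As in [18], the identity $1/Q=\int_0^\infty e^{-tQ}dt$ gives
$$\frac{s_k}{c_k}=\int_0^\infty\frac{\psi(t)\,dt}{1+2tc_k},\qquad s_j-s_k=(c_j-c_k)\int_0^\infty\frac{\psi(t)\,dt}{(1+2tc_j)(1+2tc_k)}.$$
Since $\psi(t)\ge e^{-t}$ and $c_k\le1$, part (a) follows.

For (b), concavity of the logarithm gives $\psi(t)\le(1+2\epsilon t)^{-1/(2\epsilon)}$. Each negative moment of $Q$ is therefore eventually bounded. Also $\|Q-1\|_q\le C_q\epsilon$, so $\bar\mu:=\mathbb EQ^{-1}=1+O(\epsilon)$. The integral formulas now give $s_k/c_k=\bar\mu(1+O(c_k))$ and the first two claims.

It follows that $y=(\bar\mu Q)^{-1/2}Fz$, where $F$ is diagonal and $F_{kk}=1+O(c_k)$. Both $\|FAF-A\|_F$ and $|\operatorname{Tr}(FAF-A)|$ are at most $C\epsilon\|A\|_F$. Then (A.1) follows from Hölder's inequality and the Gaussian bound $\|z'Az-\operatorname{Tr}A\|_q\le C_q\|A\|_F$. ∎

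A *Nevanlinna function* is a holomorphic map $Y$ on the upper half-plane with $\operatorname{Im}Y\ge0$. It extends to the lower half-plane by reflection. It is *particle-generated* if its representing measure is a locally finite sum of unit masses. This class is closed under locally uniform limits, and the measures then converge vaguely.

We also use the Schwarz–Pick bound $|Y'(w)|\le\operatorname{Im}Y(w)/\operatorname{Im}w$. It turns a bound at one point into a bound on any compact set.

**Lemma A.2** (Huang and Zhang [12, Theorem 1.15], with $\beta=1$). *Let $(Y_t)_{t\in\mathbb R}$ be a random path of particle-generated Nevanlinna functions, continuous for locally uniform convergence. Suppose that the following hold.*

*(H1) There is a continuous martingale $\mathfrak M$ such that, for $w,w'\notin\mathbb R$,*
$$dY_t=d\mathfrak M_t+\big(\tfrac12Y_t''+Y_tY_t'-\tfrac12\big)dt,\qquad d\langle\mathfrak M(w),\mathfrak M(w')\rangle_t=2\,\partial_w\partial_{w'}\frac{Y_t(w)-Y_t(w')}{w-w'}\,dt.$$
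*The case $w=w'$ is defined by continuity.*

*(H2) There are times $t_j\to-\infty$ and tight random variables $C_j$ such that all poles of $Y_{t_j}$ are at most $C_j$, and*
$$|Y_{t_j}(w)-\sqrt w|\le C_j\frac{(\operatorname{Im}\sqrt w)^{1/2}}{\operatorname{Im}w}\qquad\text{for }\operatorname{Im}w\ge1.$$

*Then the poles form the $\beta=1$ Airy line ensemble. In particular, the poles of $Y_0$ have the law of $(\mathfrak a_j)_{j\ge1}$.*

In [12] the bound in (H2) is required only on a smaller region, so this is a special case of their theorem.

## B Tracy–Widom law for Gaussian time series

Assume that $r_1/\ell\to0$. The parameters $\theta,t_*,v,L$ introduced below are fixed as $n\to\infty$. Unless stated otherwise, the constants $C$ and $C_q$ do not depend on them. The terms $O(\cdot)$ and $o(\cdot)$, and the threshold for "large $n$", may depend on all fixed parameters. They are uniform in the step index $m$.

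### B.1 Adding one series at a time

Put $\delta=1/\ell$, $\Theta=n\delta^2$ and $\phi=1+n^{-1}\sum_kr_k$. We first check that
$$\delta\Theta\le1,\qquad\Theta\to\infty,\qquad\epsilon(\phi-1)/\delta\le3\Theta^{-1/2},\qquad\epsilon=o(\Theta^{-1/2}).\tag{B.1}$$
The first two claims follow from $n\le\ell^3\le n(1+r_1)$.

For the others, let $\pi_k=r_k/\sum_lr_l$. The ratio $\pi_k/s_k$ is nonincreasing. Hence $\pi_k-s_k$, which sums to zero, changes sign at most once, from positive to negative. Since $\pi_k+s_k$ is nonincreasing, $\sum_k(\pi_k^2-s_k^2)\ge0$. Lemma A.1(a) then gives
$$\epsilon\le\frac{3\sqrt n}{\sum_kr_k}\le\frac{3r_1}{\sqrt n}.$$
These two bounds are the last two claims of (B.1).

Extend $y_i=S^{-1/2}u_i$ to an infinite i.i.d. sequence. Fix $\theta\in\mathbb R$. For $m\ge0$, define
$$H_m=\frac\delta\phi\Big(\sum_{i\le m}y_iy_i'-(E_n+\theta\sigma_n)S^{-1}\Big)+\big((n-m)\delta+\theta\big)I,$$
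$$G_m(w)=(H_m-w)^{-1},\qquad Y_m(w)=\operatorname{Tr}G_m(w)+\frac{\phi-1}\delta,\qquad t_m=(m-n)\delta^2.$$
Write $G=G_m(w+\delta)$ and $\xi_j=y_{m+1}'G^jy_{m+1}-\operatorname{Tr}G^j$. The $\xi_j$ have mean zero given $y_1,\dots,y_m$. The Sherman–Morrison formula reads
$$Y_{m+1}(w)=Y_m(w+\delta)-\frac{\delta(\operatorname{Tr}G^2+\xi_2)}{1+\delta Y_m(w+\delta)+\delta\xi_1}.\tag{B.2}$$

With $N=n\delta+\theta/\phi$ and $\theta'=\theta-\theta/\phi$, the initial matrix is $H_0=\theta'I-N\operatorname{diag}(1/r_k)$.

Fix a terminal time $t_*\in\mathbb R$ and let $m_*=n+\lfloor t_*/\delta^2\rfloor$. For $v$ in the open first quadrant, put $v_*=v+t_*/2$. The *characteristic* of $v$ is defined by
$$w_0=\theta'+N\delta v_*,\qquad\gamma=Y_0(w_0),\qquad w_m=w_0-\frac{m\delta^2\gamma}{1+\delta\gamma}\quad(0\le m\le m_*).$$

**Lemma B.1.** *We have $\gamma\to v_*$ and*
$$w_m=v^2-t_*^2/4+(t_*-t_m)v_*+o(1+t_*-t_m).$$

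*Proof.* Using $\sum_kr_k^2=n$ and $\sum_kr_k=n(\phi-1)$, we find
$$N\delta\gamma=\theta'+\Theta v_*-\delta^3v_*^2\sum_k\frac{r_k^3}{1+r_k\delta v_*}.$$
Here $N\delta=\Theta+O(\delta)$ and $r_1\delta\to0$, so $\gamma\to v_*$. Consequently
$$w_n=w_0-\Theta\gamma+\frac{n\delta^3\gamma^2}{1+\delta\gamma}=\delta^3v_*^2\Big(\sum_kr_k^3+n\Big)+o(1)=v_*^2+o(1).$$
Finally, $w_m=w_n-t_m\gamma/(1+\delta\gamma)$. ∎

Write
$$\eta_m=\operatorname{Im}w_m=\frac{\operatorname{Im}\gamma}{|1+\delta\gamma|^2}\,\tau_m,\qquad\Delta_m=Y_m(w_m)-\gamma,\qquad Z_m=\eta_m\Delta_m.$$
Then $\tau_{m+1}=\tau_m-\delta^2$ and $\tau_{m_*}\to\tau_*:=2\operatorname{Re}v$. For large $n$, we have $\tau_*/2\le\tau_m\le2\Theta$.

### B.2 Stability along a characteristic

**Lemma B.2.** *Fix $B>0$. Let $\varsigma\le m_*$ be a stopping time such that, for $m<\varsigma$,*
$$|Z_m|\le(\operatorname{Im}v)^2\tau_*,\qquad\eta_m^2\operatorname{Tr}|G_m(w_m)|^4\le B\tau_m^{-2}.$$
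*Then, for all $q\ge2$ and $\Lambda>0$,*
$$\limsup_n\mathbb P(|Z_\varsigma|\ge\Lambda)\le C_q\Lambda^{-q}\log^q\big(1+\sqrt{B/\tau_*}\big).$$
*Moreover, with probability tending to one, $|\delta\xi_1|\le1/8$ in (B.2) at $w=w_{m+1}$ for all $m<\varsigma$.*

*Proof.* Work on $\{m<\varsigma\}$, and write $\tau=\tau_m$, $\eta=\eta_m$ and $P_j=\operatorname{Tr}|G_m(w_m)|^j$. We have the identity
$$P_2=\frac{\operatorname{Im}Y_m(w_m)}\eta=\frac{|1+\delta\gamma|^2}\tau+\frac{\operatorname{Im}Z_m}{\eta^2}.\tag{B.3}$$
Together with $\eta^2P_4\le P_2$, the hypotheses give
$$P_2\le\frac{1+O(\delta)}\tau\Big(1+\frac{2\tau_*}\tau\Big)\le\frac C\tau,\qquad\eta^2P_4\le C\chi(\tau),\quad\chi(\tau):=\min\Big(\frac1\tau,\frac B{\tau^2}\Big).\tag{B.4}$$

*One step.* Let $\alpha=(1+\delta\gamma)^{-1}$ and $\hat w=w_{m+1}+\delta=w_m+\delta\alpha$. Put $G=G_m(\hat w)$ and $\hat\alpha=(1+\delta Y_m(\hat w))^{-1}$. Then $\alpha$ and $\hat\alpha$ are $1+O(\delta)$, and $\operatorname{Tr}|G|^j=(1+O(\delta))P_j$. The resolvent identity gives
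$$Y_m(\hat w)-Y_m(w_m)=\delta\alpha\operatorname{Tr}G^2-\delta^2\alpha^2\operatorname{Tr}\big(G^2G_m(w_m)\big).$$
In particular, $\alpha-\hat\alpha=\delta\alpha\hat\alpha(\Delta_m+O(\delta/\tau))$.

Set $\xi=\xi_2-\delta\hat\alpha\xi_1\operatorname{Tr}G^2$, which has conditional mean zero. Substituting into (B.2) yields
$$\Delta_{m+1}=(1+\delta^2\alpha\hat\alpha\operatorname{Tr}G^2)\Delta_m-\delta\hat\alpha\xi+\delta^2\mathcal R,\tag{B.5}$$
where
$$\mathcal R=\frac{\hat\alpha^2\xi\xi_1}{1+\delta\hat\alpha\xi_1}-\alpha^2\operatorname{Tr}\big(G^2G_m(w_m)\big)+O(\delta\tau^{-2}).$$

*Size of the terms.* By (B.1), $\epsilon|\operatorname{Tr}G|\le4\Theta^{-1/2}$ and $\epsilon+\delta=o(\Theta^{-1/2})$. Hence (A.1) gives the conditional bounds
$$\|\xi_1\|_{2q}\le C_q\tau^{-1/2},\qquad\eta\|\xi\|_{2q}\le C_q\sqrt{\chi(\tau)}+o(\Theta^{-1/2}).$$
At each step, $|\delta\xi_1|>1/8$ has probability $O(\delta^4)$. There are at most $2\delta^{-3}$ steps, which proves the last assertion of the lemma.

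We may therefore multiply $\mathcal R$ by the indicator of $\{|\delta\xi_1|\le1/8\}$. Using $P_3\le\sqrt{P_2P_4}$, we then have
$$\eta\|\mathcal R\|_q\le\tau^{-1/2}\big(C_q\sqrt{\chi(\tau)}+o(\Theta^{-1/2})\big).$$

*Summation.* Multiply (B.5) by $\eta_{m+1}=\eta(1-\delta^2/\tau)$. By (B.4), the coefficient of $Z_m$ has modulus at most
$$1+\delta^2\big(2\tau_*\tau^{-2}+O(\delta/\tau)\big).$$
Since $\delta\log\Theta\to0$, the product of these deterministic bounds is at most $e^3$ for large $n$.

The stopped recursion is linear and starts from $Z_0=0$. Split its solution into the part forced by $\xi$ and the part forced by $\mathcal R$. For the second part use the triangle inequality. For the first, use at each step
$$\|U+V\|_q^2\le\|U\|_q^2+(q-1)\|V\|_q^2\qquad\text{if }\mathbb E[V\mid U]=0,$$
which expresses the 2-smoothness of $L^q$ [19].

The $o(\Theta^{-1/2})$ terms contribute $o(1)$, because $\tau\le2\Theta$. So, with probability tending to one, $Z_\varsigma$ equals a variable whose $L^q$ norm is at most
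$$C_q\Big(\int_{\tau_*}^\infty\chi(\tau)\,d\tau\Big)^{1/2}+C_q\int_{\tau_*}^\infty\sqrt{\chi(\tau)/\tau}\,d\tau+o(1).$$
This is at most $C_q\log(1+\sqrt{B/\tau_*})+o(1)$. Markov's inequality finishes the proof. ∎

### B.3 Absence of outliers

**Lemma B.3.** *There is an absolute constant $L_0$ with the following property. Let $L\ge L_0$, and let $w_m$ be the characteristic of $L+\mathrm i$. There are events $\mathcal E_L$, with $\limsup_n\mathbb P(\mathcal E_L^c)\le C_qL^{-q/2}$ for every $q\ge2$, on which*
$$|Z_m|\le1,\qquad\eta_m^4\operatorname{Tr}|G_m(w_m)|^4\le10^{-4},\qquad\lambda_1(H_m)<\operatorname{Re}w_m\qquad\text{for all }m\le m_*.$$

*Proof.* In this proof, a tilde marks quantities attached to the characteristic of $L+2\mathrm i$. By Lemma B.1,
$$\tau_m\ge L,\qquad\tilde\tau_m-\tau_m=o(1),\qquad\eta_m=(1+o(1))\tau_m,\qquad\tilde\eta_m=(2+o(1))\tau_m.$$
The difference $\operatorname{Re}(w_m-\tilde w_m)$ is affine in $m$. It vanishes at $m=0$ and tends to $3$ at $m=m_*$, so its modulus is at most $4$.

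Drop the index $m$. For real $\lambda$, we have
$$|\tilde w-\lambda|^2-|w-\lambda|^2\ge2\eta^2-8|w-\lambda|,\qquad\tfrac12\le\frac{|\tilde w-\lambda|}{|w-\lambda|}\le3.$$
Therefore
$$\frac1{|w-\lambda|^2}-\frac1{|\tilde w-\lambda|^2}\ge\frac{2\eta^2}{9|w-\lambda|^4}-\frac{32}{|w-\lambda|^3}\ge\frac{\eta^2}{9|w-\lambda|^4}-\frac C{\eta^2|w-\lambda|^2}.$$
Summing over the eigenvalues of $H_m$ gives
$$\eta^4P_4\le9\eta^2(P_2-\tilde P_2)+CP_2.\tag{B.6}$$
Since $\operatorname{Re}(\gamma-\tilde\gamma)\to0$ and $\delta\le2/\tau$, we have $|1+\delta\gamma|^2-|1+\delta\tilde\gamma|^2=o(1/\tau)$. So (B.3) gives
$$\eta^2(P_2-\tilde P_2)\le|Z|+|\tilde Z|+o(1).$$

Consequently, whenever $\max(|Z_m|,|\tilde Z_m|)<10^{-6}$, the right side of (B.6) is at most $18\cdot10^{-6}+C/L+o(1)$. This is at most $10^{-4}$ if $L_0$ is large.

Let $\varsigma$ be the first $m$ with $\max(|Z_m|,|\tilde Z_m|)\ge10^{-6}$, capped at $m_*$. Lemma B.2 applies to both characteristics, with $B=1$ and $\tau_*=2L$. This proves the first two bounds with the stated probability. We also include in $\mathcal E_L$ the event that $|\delta\xi_1|\le1/8$ at every step.

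We prove the third bound by induction. It holds at $m=0$, because $r_1\delta\to0$. Suppose it holds at $m$. By the second bound, every eigenvalue of $H_m$ is at most $\operatorname{Re}w_m-9\eta_m$.

Let $\hat w=w_{m+1}+\delta$, $\hat x=\operatorname{Re}\hat w$ and $y=y_{m+1}$. All eigenvalues lie at least $\operatorname{Im}\hat w$ below $\hat x$, so
$$|y'G_m(\hat x)y-\operatorname{Re}y'G_m(\hat w)y|\le\operatorname{Im}y'G_m(\hat w)y.$$
The number $\phi+\delta y'G_m(\hat w)y=1+\delta Y_m(\hat w)+\delta\xi_1$ is within $1/4$ of one. Hence $\phi+\delta y'G_m(\hat x)y>0$. This says that $H_m+(\delta/\phi)yy'<\hat xI$, which is the third bound at $m+1$. ∎

### B.4 The scaling limit

For $m=n+\lfloor t/\delta^2\rfloor\ge0$, define
$$\mathcal Y^n_t(w)=Y_m(w-t_m^2/4)-t_m/2.$$

**Lemma B.4.** *The processes $\mathcal Y^n$ are tight on compact time intervals. Every subsequential limit $\mathcal Y$ is continuous and particle-generated, and satisfies (H1).*

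*Proof.* Fix $t_*>0$ and a compact set $\mathcal K$ in the upper half-plane. On $\mathcal E_L$, for $|t_m|\le t_*$, we have $|w_m|\le C'L^2$, $\eta_m\ge1$ and $|Y_m(w_m)|\le C'L$. Here $C'$ may depend on $t_*$ and $\mathcal K$. The Schwarz–Pick bound gives
$$\limsup_n\mathbb P\Big(\sup_{|t|\le t_*}\sup_{\mathcal K}|\mathcal Y_t^n|>C'L^{C'}\Big)\le C_qL^{-q/2}.\tag{B.7}$$

Start at time $-t_*$, and stop when $|\mathcal Y^n_t(\mathrm i)|$ exceeds a large constant. Before stopping, $Y_m$, its derivatives and $\operatorname{Tr}|G_m|^j$ for $j\ge2$ are locally bounded. Expanding (B.2) gives, in conditional $L^4$,
$$Y_{m+1}(w)-Y_m(w)=-\delta\xi_2+\delta^2\big[(Y_m'+\xi_2)(Y_m+\xi_1)-\tfrac12Y_m''\big]+O(\delta^3).$$
The event $|\delta\xi_1|>1/8$ causes no trouble here. Its probability is smaller than any power of $\delta$, and the fraction in (B.2) is always at most $1/\operatorname{Im}w$ in modulus.

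By (B.1), $\epsilon|\operatorname{Tr}G|\to0$. So (A.1) lets us compute covariances as if $y$ were standard Gaussian:
$$\mathbb E_m[\xi_1\xi_2]=2\operatorname{Tr}G^3+o(1)=Y_m''+o(1),$$
$$\mathbb E_m[\xi_2(w)\xi_2(w')]=2\,\partial_w\partial_{w'}\frac{Y_m(w)-Y_m(w')}{w-w'}+o(1).$$
Here $\mathbb E_m$ denotes expectation given $y_1,\dots,y_m$.

The change of frame in the definition of $\mathcal Y^n$ adds $-\frac12\delta^2(t_mY_m'+1)+O(\delta^3)$ to each increment. Hence one increment of $\mathcal Y^n$ has conditional mean
$$\delta^2\big(\tfrac12(\mathcal Y^n)''+\mathcal Y^n(\mathcal Y^n)'-\tfrac12+o(1)\big).$$
Its conditional covariance is $\delta^2$ times the rate in (H1), up to $o(\delta^2)$. Its fourth moment is $O(\delta^4)$.

By Burkholder's inequality, the stopped process satisfies $\mathbb E|\mathcal Y^n_t(w)-\mathcal Y^n_s(w)|^4=O((|t-s|+\delta^2)^2)$. With (B.7) and Cauchy's estimates, this gives tightness and continuity of the limits.

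The stopped martingale parts and their compensated products are uniformly integrable, so they remain martingales in the limit. Removing the stopping gives (H1) with a local martingale. By (B.7), its bracket has all moments, so it is a martingale. ∎

**Lemma B.5.** *Every subsequential limit $\mathcal Y$ satisfies (H2).*

*Proof.* Fix any $t_*\in\mathbb R$ and $L\ge L_0$. Put $F(w)=\mathcal Y_{t_*}(w)-\sqrt w$ and
$$\mathcal D=\{w:\ |w|\ge L^2,\ \operatorname{Im}w\ge1,\ \operatorname{Im}\sqrt w\ge1\}.$$

*Step 1: one point of $\mathcal D$.* Let $w\in\mathcal D$ and $v=\sqrt w$. Then $\tau_*\ge1/|v|$ and $(\operatorname{Im}v)^2\tau_*\ge|v|/2$. Let $w_m$ be the characteristic of $v$, and let $w_m^\circ$ be that of $L+\mathrm i$. By Lemma B.1,
$$\eta_m+|w_m-w_m^\circ|\le C|v|^2\eta_m^\circ.$$
As long as the second bound of Lemma B.3 holds, we therefore have
$$\eta_m^4\operatorname{Tr}|G_m(w_m)|^4\le(\eta_m+|w_m-w_m^\circ|)^4\operatorname{Tr}|G_m(w_m^\circ)|^4\le C|v|^8.$$
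Stop when that bound fails or when $|Z_m|\ge|v|^{1/4}$. Lemma B.2, with $B=C|v|^8$ and $q$ large, gives
$$\limsup_n\mathbb P\big(\mathcal E_L\cap\{|Z_{m_*}|\ge|w|^{1/8}\}\big)\le C|w|^{-10}.$$
Along the subsequence, $Z_{m_*}$ converges in law to $F(w)\operatorname{Im}w$, jointly for finitely many $w$.

*Step 2: all of $\mathcal D$.* Choose a net in $\mathcal D$ that comes within $1/|w|$ of each $w\in\mathcal D$ and has at most $Cr^4$ points of modulus at most $r$. Apply Step 1 to finite subsets of the net, pass to the limit, and then exhaust the net.

With probability at least $1-C/L$, all poles of $\mathcal Y_{t_*}$ are at most $L^2$ and $|F(w)|\le|w|^{1/8}/\operatorname{Im}w$ on the net. On this event, the Schwarz–Pick bound gives
$$|F(w)|\le C|w|^{1/8}/\operatorname{Im}w\qquad(w\in\mathcal D).\tag{B.8}$$

*Step 3: the bound in (H2).* This step is deterministic. Let $\operatorname{Im}w\ge1$. For $|w|\le100L^2$, the bound follows from Schwarz–Pick, with a constant depending only on $L$. For larger $w$ with $\operatorname{Re}w\le\operatorname{Im}w$, it follows from (B.8), since $\operatorname{Im}\sqrt w\ge|w|^{1/2}/3$.

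In the remaining case, $F$ is holomorphic on the disc $|\zeta-w|\le|w|/2$, where $\operatorname{Re}\zeta\ge|w|/5$. Let $h=3|w|^{1/2}$. At boundary points with $|\operatorname{Im}\zeta|\ge h$, (B.8) applies to $\zeta$ or $\bar\zeta$.

The other boundary points form a fraction at most $C|w|^{-1/4}$ of the circle. For such a point, put $\zeta^+=\operatorname{Re}\zeta+\mathrm ih\in\mathcal D$. All poles lie at least $h$ to its left. The Nevanlinna representation then gives
$$|\mathcal Y_{t_*}'|\le\frac{2\operatorname{Im}\mathcal Y_{t_*}(\zeta^+)}h\le\frac Ch$$
on the segment from $\zeta$ to $\zeta^+$. Thus $|F(\zeta)|\le C$.

The average of $\log^+(|w|/|\operatorname{Im}\zeta|)$ over the circle is bounded. Since $\log|F|$ is subharmonic, we obtain $|F(w)|\le C|w|^{-7/8}$. This suffices, because $(\operatorname{Im}\sqrt w)^{1/2}/\operatorname{Im}w\ge\frac12|w|^{-3/4}$.

None of the resulting constants or probability bounds depends on $t_*$. Hence (H2) holds with $t_j=-j$. ∎

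### B.5 Proof of Theorem 2.1

By Lemmas A.2, B.4 and B.5, the eigenvalue counting measure of $H_n$ converges vaguely in law to that of $(\mathfrak a_j)$. By Lemma B.3, $\lambda_1(H_n)$ is bounded above in probability. So for every fixed $\theta$, the top $K$ eigenvalues of
$$H_n^\theta:=H_n=\frac\delta\phi\,S^{-1/2}\big(R-(E_n+\theta\sigma_n)I\big)S^{-1/2}+\theta I$$
converge in law to $(\mathfrak a_j)_{j\le K}$.

The function $\Phi_k(\theta)=\sum_{j\le k}\lambda_j(H_n^\theta)$ is convex. For $0<A<L$, it therefore satisfies
$$\sup_{|\theta|\le A}|\Phi_k(\theta)-\Phi_k(0)|\le\frac AL\max_\pm|\Phi_k(\pm L)-\Phi_k(0)|.$$
The limit law of $\Phi_k(\theta)$ does not depend on $\theta$. Letting $n\to\infty$ and then $L\to\infty$ shows that
$$\lambda_j(H_n^\theta)=\lambda_j(H_n^0)+o_{\mathbb P}(1),$$
locally uniformly in $\theta$.

By Sylvester's law, $\lambda_j(H_n^\theta)-\theta$ has the sign of $(\hat\lambda_j-E_n)/\sigma_n-\theta$. Hence $(\hat\lambda_j-E_n)/\sigma_n=\lambda_j(H_n^0)+o_{\mathbb P}(1)$, which proves (2.1).

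Finally,
$$r_1/r_k-1=(1+r_1)(s_1/s_k-1)\le(1+\sqrt n)(c_1/c_k-1).\tag{B.9}$$
So (2.2) implies that $\liminf\ell^3/r_1^3\ge k$ for every $k$. ∎

### B.6 Proof of Corollary 2.2

Let $\rho_1,\dots,\rho_d$ be the roots. Let $\mathcal T$ be the lower triangular Toeplitz matrix with symbol $P(z)=\prod_l(1-\rho_lz)$, and put $f(\alpha)=|P(e^{\mathrm i\alpha})|^{-2}$.

The eigenvalues $\tilde c_k$ of $M\Sigma M$ are the squared singular values of $M\mathcal T^{-1}$. Since $\mathcal T^{-1}$ is Toeplitz with symbol $1/P$, we have $\tilde c_1\le\max f$.

The matrix $M\mathcal T^{-1}$ differs by rank at most $d+1$ from the inverse of the circulant with symbol $P$. So $\tilde c_k$ is at least the $(k+d+1)$-th largest of the values $f(2\pi j/T)$.

We have $|(\log f)''|\le2d(T/\kappa)^2$. Expanding $\log f$ at a maximum gives
$$\log(c_1/c_k)\le4\pi^2d(k+d+1)^2/\kappa^2.$$
Thus (2.2) holds. ∎

## C Phase diagram for AR(1) processes

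We keep the notation $\mathcal T$ and $\tilde c_k$, now with $d=1$.

### C.1 Preliminary lemmas

**Lemma C.1.** *Let $\rho\ge1/2$ and $\kappa\to\infty$. Then*
$$c_1\asymp1/\kappa,\qquad c_1/c_k-1\le Ck^2/\kappa^2\ \ (k\ge1),\qquad c_1/c_k-1\ge k^2/(C\kappa^2)\ \ (k\ge5).$$
*If also $\rho\to1$, then $\kappa^2(c_1/c_k-1)\to\omega_k^2-\omega_1^2$ for each fixed $k$.*

*Proof.* The numbers $1/\tilde c_k$ are the min–max values of $|\mathcal Tf|^2/|Mf|^2$ over $f\in\mathbb R^T$. Put $f_0=0$ and $\bar f=T^{-1}\sum_tf_t$. Expanding $|\mathcal Tf|^2$ shows that $\nu_k:=T^2/\tilde c_k-\kappa^2$ are the min–max values of
$$\frac{\rho T\sum_{t=1}^T(f_t-f_{t-1})^2+\rho\kappa f_T^2+\kappa^2\bar f^2}{T^{-1}|Mf|^2}.\tag{C.1}$$

Comparison with the discrete Neumann Laplacian gives $\nu_k\ge4\rho(k-1)^2$. Restricting to $f_T=\bar f=0$ and comparing with the Dirichlet Laplacian gives $\nu_k\le\rho\pi^2(k+1)^2$. For $k=T-1$, this upper bound follows instead from $\|\mathcal T\|\le1+\rho$.

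The first three claims now follow from
$$\frac{c_1}{c_k}-1=\frac{\nu_k-\nu_1}{\kappa^2+\nu_1},\qquad\frac1{c_1}=\sum_k\frac{c_k}{c_1}.$$

Next consider $\int f'^2/\int f^2$ on $\{f\in H_0^1(0,1):\int f=0\}$. Its eigenfunctions solve $-f''=\omega^2f+\text{const}$. Those that are odd about $1/2$ give $\sin(\omega/2)=0$, and those that are even give $\tan(\omega/2)=\omega/2$. Its eigenvalues are therefore the $\omega_k^2$, and each is simple.

Sample the first $k$ eigenfunctions at the points $t/T$. They have $f_T=0$ and $\kappa\bar f=O(\kappa/T)\to0$. Hence $\limsup\nu_k\le\omega_k^2$.

Conversely, take the first $k$ eigenvectors of (C.1), orthonormal for its denominator. Their linear interpolants are bounded in $H^1$, so along a subsequence they converge uniformly and weakly in $H^1$. Since $\kappa\to\infty$, the limits vanish at both endpoints, have mean zero and are orthonormal. Weak lower semicontinuity gives $\liminf\nu_k\ge\omega_k^2$. ∎

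**Lemma C.2.** *If $\kappa\to\kappa_0\in\mathbb R$, then $(c_k)$ converges in $\ell^1$ to a sequence with $1>c_1^\infty>c_2^\infty$.*

*Proof.* Viewed as an integral operator on $L^2(0,1)$, $T^{-1}\mathcal T^{-1}$ converges in Hilbert–Schmidt norm to the operator $\mathcal U$ with kernel $e^{-\kappa_0(t-s)}1_{s\le t}$. Let $\mathcal M$ be the operator that removes the mean. Then $(\tilde c_k/T^2)$ converges in $\ell^1$ to the eigenvalues of $\mathcal M\mathcal U\mathcal U^*\mathcal M$, which has infinite rank.

Suppose that a positive eigenvalue $c$ of this operator were multiple. We could choose an eigenfunction $f$ with $\int\mathcal U\mathcal U^*f=0$. Then $\mathcal U\mathcal U^*f=cf$ and $\int f=0$. The first equation means
$$f''=(\kappa_0^2-1/c)f,\qquad f(0)=0,\qquad f'(1)+\kappa_0f(1)=0.$$
Mean zero forces $f$ to be a multiple of $\sin(2\pi jt)$. This violates the condition at $t=1$. ∎

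**Lemma C.3.** *If $\kappa\to-\infty$, then*
$$\mathsf e:=\sqrt{(1-c_1)/c_1}\sim\vartheta_n/n\to0,\qquad c_2/(1-c_1)\to0.$$
*If also $x_n\to x\in[-\infty,\infty]$, then $\vartheta_n\to\sqrt2e^{-x}$.*

*Proof.* Write $\mathcal T^{-1}=hg'-\Gamma$, where $h_t=\rho^t$, $g_s=\rho^{-s}$ and $\Gamma_{ts}=\rho^{t-s}1_{s>t}$. Summing geometric series gives
$$|Mh|\,|g|\sim\frac{\rho^{T+1}}{\rho^2-1},\qquad\|\Gamma\|_F^2\sim\frac T{\rho^2-1},\qquad\|\Gamma\|^2\le\frac1{(\rho-1)^2}=o(\|\Gamma\|_F^2).$$
Thus $\tilde c_1\sim\rho^{2T+2}/(\rho^2-1)^2$ and $\tilde c_2\le\|\Gamma\|^2$.

The matrix $M\mathcal T^{-1}+M\Gamma$ has rank one, and $M\mathcal T^{-1}+\Gamma$ has rank at most two. The Eckart–Young theorem therefore gives
$$\|\Gamma\|_F^2-3\|\Gamma\|^2\le\sum_{k\ge2}\tilde c_k\le\|\Gamma\|_F^2.$$
This proves the first two claims.

For bounded $x_n$, direct substitution gives $\vartheta_n\sim\sqrt2e^{-x_n}$. The cases $x=\pm\infty$ follow because $\vartheta_n$ decreases in $\rho$ when $\rho^2>1+1/T$. ∎

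**Lemma C.4.** *If $\liminf(c_1-c_2)>0$, then*
$$0\le\hat\lambda_1-R_{11}=O_{\mathbb P}(1/n)\,(n-R_{11}).$$

*Proof.* Let $R_\perp$ be $R$ without its first row and column, and let $g=(R_{k1})_{k\ge2}$. We have $\mathbb E\|R-nS\|_F^2\le n$. By Lemma A.1(a), $R_{11}-\|R_\perp\|\ge n/C$ with probability tending to one. On that event, the Schur complement formula gives
$$0\le\hat\lambda_1-R_{11}\le C|g|^2/n.$$
Averaging over the signs of the $z_{i1}$ gives $|g|^2$ the conditional mean $\sum_iu_{i1}^2(1-u_{i1}^2)\le n-R_{11}$. Markov's inequality finishes the proof. ∎

### C.2 The stationary side

*Proof of part 1.* The convergence is Corollary 2.2. For the scale, let $\rho\ge1/2$. Note that $\epsilon^2\le c_1\to0$ and $\sqrt{n/T}\le r_1\le\sqrt n$. The identity in (B.9), with Lemmas A.1 and C.1, gives
$$r_k\asymp\frac{r_1}{1+r_1k^2/\kappa^2}.$$
Hence $n=\sum_kr_k^2\asymp\kappa r_1^{3/2}$ and $\ell^3\asymp nr_1$. Also $b\asymp1/s_1\asymp\kappa$. Together these give $\sigma_n\asymp n^{5/9}\kappa^{-11/9}$. ∎

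Now suppose that $\kappa\to\infty$ and $\kappa=O(n^{1/4})$. Write
$$A_n:=\frac{R-ns_1I}{\sqrt n\,s_1}=W_n-V,\qquad W_n=\frac{R-nS}{\sqrt n\,s_1},\qquad V=\sqrt n\Big(I-\frac S{s_1}\Big).$$
By (A.1) and the Lyapunov CLT, every fixed corner of $W_n$ converges in law to a GOE matrix. Also $\mathbb E(W_n)_{kl}^2\le Cs_ks_l/s_1^2$.

Let $V_k$ be the diagonal entries of $V$. Lemmas A.1 and C.1 give
$$\frac{\kappa^2}{\sqrt n}V_k\to\omega_k^2-\omega_1^2\quad(k\text{ fixed}),\qquad\frac{s_k/s_1}{1+V_k}\le\frac{C\kappa^2}{\sqrt n\,k^2}\quad(k\ge2).$$
We use a weighted perturbation bound, in the spirit of Jirak and Wahl [20]. The superscript $[J]$ denotes the $J\times J$ corner, padded with zeros when needed. The last two estimates imply
$$\mathbb E\big\|(I+V)^{-1/2}(W_n-W_n^{[J]})(I+V)^{-1/2}\big\|_F^2\le\frac{C\kappa^2}{\sqrt n\,J}.$$

Fix $\iota\in(0,1)$. Outside an event of probability at most $C\kappa^2/(\sqrt nJ\iota^2)$, we have $A_n\le W_n^{[J]}-(1-\iota)V+\iota I$. Combined with interlacing, this gives, for $j\le J$,
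$$\lambda_j(A_n^{[J]})\le\lambda_j(A_n)\le\iota+\max\Big\{\lambda_j\big((W_n-(1-\iota)V)^{[J]}\big),\,-(1-\iota)V_{J+1}\Big\}.\tag{C.2}$$

*Proof of part 2.* The same argument applies to the infinite matrix that defines $\mu_j(a)$, because $\sum_k\omega_k^{-2}<\infty$. So $\mu_j(a)$ is almost surely finite. By monotonicity in $a$, this holds for all $a>0$ at once.

The sums $\sum_{j\le k}\mu_j(a)$ are convex in $a$, so each $\mu_j$ is continuous. In (C.2), let $n\to\infty$, then $J\to\infty$, and then $\iota\to0$. ∎

*Proof of part 3 when $\kappa\to\infty$.* Now $\kappa^2/\sqrt n\to0$, so $V_2\to\infty$ and the exceptional probability tends to zero. Taking $J=1$ in (C.2) gives $\lambda_1(A_n)=(W_n)_{11}+o_{\mathbb P}(1)$. Moreover, $(W_n)_{11}\Rightarrow\mathcal N(0,2)$ and $\operatorname{Var}(u_{11}^2)\sim2s_1^2$. ∎

*Proof of Corollary 4.1.* The first claim follows from (2.1). For the second, (C.2) with $J=3$ shows that $\kappa^2n^{-1/2}\lambda_j(A_n)\to\omega_1^2-\omega_j^2$ in probability for $j\le3$. ∎

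### C.3 The unit root and the explosive side

When $\kappa\to-\infty$, write
$$1-u_{i1}^2=\frac1{1+\zeta_i^2},\qquad\zeta_i=\frac{|z_{i1}|}{\mathsf e\sqrt{\varrho_i}},\qquad\varrho_i=\frac{\sum_{k\ge2}c_kz_{ik}^2}{1-c_1}.$$
By Lemma C.3, $\varrho_i\to1$ in $L^2$. Given $(z_{ik})_{k\ge2}$, the variable $\zeta_i$ has density
$$\mathsf e\sqrt{2\varrho_i/\pi}\,\exp(-\mathsf e^2\varrho_i\zeta^2/2),\qquad\zeta>0.\tag{C.3}$$

*Completion of the proof of part 3.* By passing to subsequences, it remains to treat $\kappa\to\kappa_0\in\mathbb R$ and $\kappa\to-\infty$. In both cases, Lemmas C.2–C.4 give
$$\hat\lambda_1=\sum_iu_{i1}^2+O_{\mathbb P}(1).$$
The summands are i.i.d. and bounded. By Lindeberg's theorem, it suffices to show that $n\operatorname{Var}(u_{11}^2)\to\infty$.

In the first case, $u_{11}^2$ has a nondegenerate limit by Lemma C.2. In the second, (C.3) gives $\mathbb E(1-u_{11}^2)^j\asymp\mathsf e$ for $j=1,2$. Hence $n\operatorname{Var}(u_{11}^2)\asymp\vartheta_n\to\infty$. ∎

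*Proof of part 4.* Let $e_i$ be the unit vector along $(u_{ik})_{k\ge2}$. Then
$$\vartheta_n^{-2}R_\perp=\sum_{i=1}^n\frac{e_ie_i'}{\vartheta_n^2+(\vartheta_n\zeta_i)^2}.$$
Since $n\mathsf e\sim\vartheta_n$, formula (C.3) has three consequences.

1. The points $\vartheta_n\zeta_i$ converge to the Poisson process $(\Pi_j)$.
2. For any $A>0$, the terms with $\vartheta_n\zeta_i>A$ have total expected trace at most $C/A$.
3. The vectors $e_i$ in the other terms are asymptotically orthogonal. Indeed, for $\iota>0$, the expected number of pairs among them with $|e_i'e_j|>\iota$ is at most
$$CA^2\,\mathbb E\big[\sqrt{\varrho_1\varrho_2}\,;\ |e_1'e_2|>\iota\big].$$
This tends to zero, because $c_2/(1-c_1)\to0$.

Letting $n\to\infty$ and then $A\to\infty$ shows that
$$\vartheta_n^{-2}\big(\operatorname{Tr}R_\perp,\lambda_1(R_\perp),\dots,\lambda_{K-1}(R_\perp)\big)$$
converges to the limit stated in the theorem.

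It remains to pass from $R_\perp$ to $R$. We have $\operatorname{Tr}R_\perp=n-R_{11}$, so Lemma C.4 gives $\hat\lambda_1-R_{11}=O_{\mathbb P}(\vartheta_n^2/n)$. Thus $n-\hat\lambda_1=\operatorname{Tr}R_\perp+o_{\mathbb P}(\vartheta_n^2)$.

By interlacing, the differences $\lambda_j(R_\perp)-\lambda_{j+1}(R)$ are nonnegative. Their sum is $\hat\lambda_1-R_{11}$, so each is $o_{\mathbb P}(\vartheta_n^2)$. This completes the proof of Theorem 3.1. ∎
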